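# Facet Conditions for Gap Inequalities: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

Laurent and Poljak stated a characterization, by root patterns, of the gap inequalities that define facets of the cut polytope. We show that their conditions are necessary but not sufficient. We prove a corrected characterization for all sequences of $n\ge 2$ positive integers. The proof is short: it consists in exchanging two equal entries, first in a quadratic function and then in a linear one.

We also give a short independent proof of their theorem that a facet arising from a sequence with two relatively prime values has gap one, for $n\ge3$ (it fails for $n=2$). Finally, we exhibit a facet with gap two, which disproves their conjecture for general sequences.

## 1. Introduction

Let $b=(b_1,\dots,b_n)$ be a sequence of $n\ge2$ positive integers, indexed by $V:=\{1,\dots,n\}$. Its sum and its *gap* are
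$$\sigma:=\sum_{i\in V}b_i,\qquad \gamma:=\min_{y\in\{\pm1\}^n}|b^{\mathrm T}y|.$$
The associated *gap inequality*
$$\sum_{i<j}b_ib_jx_{ij}\le\frac{\sigma^2-\gamma^2}{4}\tag{1.1}$$
is valid for the cut polytope $\mathrm{CUT}_n$. Laurent and Poljak [7] introduced these inequalities and gave two main results on their facets.

(i) Theorem 4.4 of [7] asserts that (1.1) defines a facet iff a matrix built from the root patterns has full column rank and certain families of cuts are full-dimensional. The argument averages over roots. A case analysis of $3\times3$ and $4\times4$ linear systems then translates the second condition into one on patterns.

(ii) Theorem 5.2 of [7] asserts that a facet has $\gamma=1$ when $b$ takes two relatively prime values. It is deduced from rank conditions and a discussion of four cases.

The first result cannot be proved as printed, because its sufficiency part is false. Theorem 3.5 below replaces it. It covers the same sequences, keeps the same matrix, and gives necessary and sufficient conditions directly on the patterns. It also implies the necessity part of the printed statement. Neither the averaging nor the linear systems are needed. The second result is Theorem 4.1 below, with the unavoidable assumption $n\ge3$ made explicit.

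Conjecture 1.4 of [7] predicts that only gap one can give a facet. Galli, Kaparis and Letchford [6] showed that the inequalities with gap one do not imply all gap inequalities, unless NP = co-NP. We know of no earlier counterexample to the conjecture, and of no earlier correction of (i).

Several of our ingredients are known. Comparing roots that differ in a few nodes is a standard device in facet proofs; see [2, 4]. A symmetric facet induces a facet of the symmetrized polyhedron, but the converse can fail; see Dutour [5] and Bancal, Gisin and Pironio [1]. Lemmas 3.2 and 3.4 determine what the converse requires for gap inequalities. The Bezout exchange in Section 4 comes from Lemmas 3.3 and 5.3 of [7]. The description of representations in Section 5 is classical in the Frobenius problem, for which see [8]. All facts that we use are proved below.

Section 2 fixes the notation, and Section 3 contains the characterization. Section 4, which does not depend on Section 3, treats sequences with two values. The two counterexamples are in Section 5; they play no part in the proofs of the theorems.

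## 2. Preliminaries

**Sign vectors.** A vector $y\in\{\pm1\}^n$ determines the cut vector $x_{ij}=(1-y_iy_j)/2$, and $\mathrm{CUT}_n$ is the convex hull of the cut vectors; see [3] for background. The left-hand side of (1.1) equals $(\sigma^2-(b^{\mathrm T}y)^2)/4$. Thus (1.1) is valid, with equality iff $|b^{\mathrm T}y|=\gamma$. In that case we call $y$ a *root*.

Let $W$ be the space of the functions
$$f(y)=c+\sum_{i<j}v_{ij}y_iy_j\tag{2.1}$$
on $\{\pm1\}^n$ that vanish at all roots. We write $v_{ji}:=v_{ij}$. This space contains
$$f_0(y):=(b^{\mathrm T}y)^2-\gamma^2,$$
in which every monomial $y_iy_j$ occurs.

**Lemma 2.2.** *The inequality (1.1) defines a facet iff $W=\mathbb Rf_0$.*

*Proof.* The functions $1$ and $y_iy_j$ $(i<j)$ are orthogonal on $\{\pm1\}^n$, hence linearly independent. So $\mathrm{CUT}_n$ is full-dimensional, and the functions (2.1) correspond bijectively to the affine functions of $x$. Therefore $\dim W$ is the codimension of the face defined by (1.1). □

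**Switching.** Lemma 2.2 holds for non-zero entries of any sign, and negating both $b_i$ and $y_i$ changes neither $\gamma$ nor $\dim W$. Hence our results apply to signed sequences after taking absolute values.

**Root patterns.** Let $a_1,\dots,a_k$ be the distinct values in $b$. Define the *classes* $V_h:=\{i: b_i=a_h\}$, and put
$$m_h:=|V_h|,\qquad m:=(m_1,\dots,m_k),\qquad K^*:=\{h:m_h\ge2\}.$$
The *pattern* of $y$ is $r=(r_1,\dots,r_k)$, where $r_h$ counts the entries $+1$ of $y$ in $V_h$. Thus $\sum_{i\in V_h}y_i=2r_h-m_h$, and whether $y$ is a root depends only on its pattern. Let $\mathcal P$ be the set of patterns of roots, and let
$$\mathcal S_h:=\{r\in\mathcal P: 0<r_h<m_h\}$$
consist of those that split $V_h$. (In [7] roots are normalized by $b^{\mathrm T}y=\gamma$. This makes no difference, since replacing $r$ by $m-r$ affects none of the conditions below.)

Let $J$ consist of the pairs $hl$ with $h<l$ or $h=l\in K^*$. The *block* $hl$ is the set of edges with one end in $V_h$ and the other in $V_l$. As in [7], $M_{\mathcal P}$ is the $\mathcal P\times J$ matrix that counts the cut edges in each block. Its entry $(r,hl)$ is
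$$r_h(m_l-r_l)+r_l(m_h-r_h)\quad\text{if }h<l,\qquad r_h(m_h-r_h)\quad\text{if }h=l.$$

## 3. Facet Conditions

We consider the following conditions, the last two for $h\in K^*$.

* $(\mathrm A)$ The matrix $M_{\mathcal P}$ has rank $|J|=\binom k2+|K^*|$.
* $(\mathrm B_h)$ The vectors $2r-m$ $(r\in\mathcal S_h)$ have rank $k$ if $m_h\ge3$, and rank $k-1$ if $m_h=2$.
* $(\mathrm C_h)$ We have $\mathcal S_h\cap\mathcal S_l\ne\emptyset$ for all $l\in K^*\setminus\{h\}$. Moreover, if $m_h\ge4$, some $r\in\mathcal P$ satisfies $2\le r_h\le m_h-2$.

Call a function *symmetric* if it is invariant under the permutations within the classes. For instance, $f_0$ is symmetric.

**Lemma 3.1.** *Condition $(\mathrm A)$ holds iff every symmetric member of $W$ is a multiple of $f_0$.*

*Proof.* In the variables $x$, a symmetric function (2.1) reads
$$\beta_0-\sum_{hl\in J}\beta_{hl}\sum_{ij\text{ in block }hl}x_{ij}.$$
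It lies in $W$ iff all entries of $M_{\mathcal P}\beta$ equal $\beta_0$. For $f_0$ we have $\beta_0=\sigma^2-\gamma^2\ne0$. Hence the space of symmetric members of $W$ is the direct sum of $\mathbb Rf_0$ and its subspace $\beta_0=0$, which is the kernel of $M_{\mathcal P}$. □

For the next two lemmas, fix distinct $i,j$ in a class $V_h$, and put $U:=V\setminus\{i,j\}$. Let $R_{ij}$ be the set of restrictions to $U$ of the roots with $y_i\ne y_j$. We write $y^{ij}$ for $y$ with its coordinates $i$ and $j$ exchanged.

**Lemma 3.2.** *All members of $W$ are invariant under the exchange of $i$ and $j$ iff $R_{ij}$ spans $\mathbb R^U$.*

*Proof.* Every function (2.1) satisfies
$$f(y)-f(y^{ij})=(y_i-y_j)\sum_{p\in U}(v_{ip}-v_{jp})y_p.\tag{3.3}$$
If $f\in W$, the left-hand side vanishes at all roots, so the sum on the right vanishes on $R_{ij}$. If $R_{ij}$ spans $\mathbb R^U$, this sum is identically zero and $f$ is invariant.

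Conversely, suppose that a non-zero linear form $L$ on $\mathbb R^U$ vanishes on $R_{ij}$. Then $(y_i-y_j)L$ is a non-zero member of $W$, and the exchange reverses its sign. □

**Lemma 3.4.** *The set $R_{ij}$ spans $\mathbb R^U$ iff $(\mathrm B_h)$ and $(\mathrm C_h)$ hold.*

*Proof.* Put $U_l:=V_l\cap U$; this set is empty only when $l=h$ and $m_h=2$. The patterns of the roots with $y_i\ne y_j$ are exactly the members $r$ of $\mathcal S_h$. Since $y_i+y_j=0$, such a root has sum $2r_l-m_l$ on $U_l$, for every $l$. The two conditions therefore have the following meaning.

* $(\mathrm B_h)$: no non-zero linear form with constant coefficients on each $U_l$ vanishes on $R_{ij}$.
* $(\mathrm C_h)$: no form $y_p-y_q$, with $p\ne q$ in the same set $U_l$, vanishes on $R_{ij}$.

So both are necessary. Conversely, assume both, and let $L=\sum_{p\in U}\lambda_py_p$ vanish on $R_{ij}$. The exchange of two elements $p,q$ of the same $U_l$ preserves $R_{ij}$. Hence
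$$L(y)-L(y^{pq})=(\lambda_p-\lambda_q)(y_p-y_q)$$
vanishes on $R_{ij}$ too. Now $(\mathrm C_h)$ gives $\lambda_p=\lambda_q$, and then $(\mathrm B_h)$ gives $L=0$. □

**Theorem 3.5.** *Let $b$ be a sequence of $n\ge2$ positive integers. The inequality (1.1) defines a facet of $\mathrm{CUT}_n$ iff $(\mathrm A)$ holds and $(\mathrm B_h)$, $(\mathrm C_h)$ hold for every $h\in K^*$.*

*Proof.* We have $W=\mathbb Rf_0$ iff the symmetric members of $W$ are multiples of $f_0$ and all members of $W$ are symmetric. Lemma 3.1 characterizes the first property. Lemmas 3.2 and 3.4 characterize the second, since exchanges generate the permutations of each class. □

**Remark 3.6.** Theorem 4.4 of [7] states that (1.1) defines a facet iff $(\mathrm A)$ holds together with the following condition.

* $(\mathrm D)$ For each block, the restrictions to that block of the cut vectors of the roots span the whole coordinate space of the block.

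Condition $(\mathrm D)$ is indeed necessary. If it fails, a non-zero linear function of $x$ belongs to $W$. It vanishes at $x=0$, whereas $f_0$ does not, so $W\ne\mathbb Rf_0$.

However, $(\mathrm A)$ and $(\mathrm D)$ are not sufficient, by Example 5.3. The argument in [7] fixes a cut on one block and sums over its extensions with a given pattern. Just before (4.7), it asserts that this sum is constant on each other block. This can fail for a block that shares a class with the fixed one.

## 4. Sequences with Two Values

**Theorem 4.1.** *Let $n\ge3$, and let $b$ take exactly two values $a_1,a_2\ge1$, which are relatively prime. If (1.1) defines a facet of $\mathrm{CUT}_n$, then $\gamma=1$.*

*Proof.* No non-zero linear form $L(y)$ vanishes at all roots. Otherwise $y_1L(y)$ would be a non-zero member of $W$ without the monomial $y_2y_3$, contrary to Lemma 2.2.

In particular, $\gamma\neq0$. Moreover, the roots with $b^{\mathrm T}y=\gamma$ cannot all have the same pattern $r$. If they did, then $2r\ne m$, and the non-zero form
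$$(2r_2-m_2)\sum_{i\in V_1}y_i-(2r_1-m_1)\sum_{i\in V_2}y_i$$
would vanish at these roots and at their negatives.

So two such roots $y,y'$ have different patterns $r,r'$, say with $r_1>r_1'$. As $a_1(r_1-r_1')=a_2(r_2'-r_2)$, coprimality gives $r_1\ge a_2$ and $m_2-r_2\ge a_1$. Choose $u_1\in\{1,\dots,a_2\}$ with $u_1a_1\equiv1\pmod{a_2}$. Then $u_1a_1-u_2a_2=1$ for an integer $u_2$ with $0\le u_2<a_1$.

In $y$, reverse $u_1$ plus signs in $V_1$ and $u_2$ minus signs in $V_2$. This changes $b^{\mathrm T}y$ to $\gamma-2$. Hence $|\gamma-2|\ge\gamma$, and so $\gamma=1$. □

The assumption $n\ge3$, not stated in [7], is needed. The sequence $(1,3)$ has gap $2$ and gives the facet $3x_{12}\le3$ of $\mathrm{CUT}_2=[0,1]$.

## 5. Sequences with Six and Seven Values

Both counterexamples are built from
$$(p_1,\dots,p_5):=(2,3,5,7,11),\qquad a:=(2310/p_h)_{h\le5}=(1155,770,462,330,210).$$
Let $T_N$ be the set of non-negative integer points in the hyperplane $H_N:=\{\rho\in\mathbb R^5:a^{\mathrm T}\rho=N\}$. The prime $p_h$ divides all entries of $a$ except $a_h$, so $N$ determines $\rho_h$ modulo $p_h$. Consequently, if $N=a^{\mathrm T}\rho^0+2310\,d$ with integers $d$ and $0\le\rho_h^0<p_h$, then
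$$T_N=\Big\{\rho^0+(p_1z_1,\dots,p_5z_5):\ z\in\mathbb Z_{\ge0}^5,\ \sum_h z_h=d\Big\}.$$
Thus $T_N$ is non-empty iff $d\ge0$, and it affinely spans $H_N$ if $d\ge1$. We use six values of $N$.

| $N$ | $\rho^0$ | $d$ |
|---|---|---|
| 6311 | $(1,1,3,4,8)$ | $0$ |
| 6312 | $(0,0,1,5,9)$ | $1$ |
| 6313 | $(1,2,4,6,10)$ | $-1$ |
| 6314 | $(0,1,2,0,0)$ | $2$ |
| 6315 | $(1,0,0,1,1)$ | $2$ |
| 6316 | $(0,2,3,2,2)$ | $1$ |

All coordinates in these sets are at most $30$, since $31\cdot210>6316$. In particular, $z_h\ge1$ implies $2\le\rho_h\le30$. We write $e_1,\dots,e_5$ for the unit vectors.

**Lemma 5.1.** *Suppose that $N$ has $d=2$ and $N'$ has $d=1$.*

(i) *A polynomial of degree at most two that vanishes on $T_N\cup T_{N'}$ is a scalar multiple of $(a^{\mathrm T}\rho-N)(a^{\mathrm T}\rho-N')$.*

(ii) *For each $h$, the points of $T_N\cup T_{N'}$ with $z_h\ge1$ affinely span $\mathbb R^5$.*

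*Proof.* (i) On $H_N$, where $\sum z_h=2$, the polynomial can be written as a homogeneous quadratic form in $z$. This form vanishes at all $2e_h$ and $e_h+e_l$, so it is zero. The polynomial is therefore $a^{\mathrm T}\rho-N$ times an affine function. The latter vanishes on $T_{N'}$, hence on $H_{N'}$.

(ii) The five points of $T_N$ with $z=e_h+e_l$ $(l=1,\dots,5)$ affinely span $H_N$. The point of $T_{N'}$ with $z=e_h$ lies outside $H_N$. □

In each example, $a_1,\dots,a_5$ have multiplicity $32$, for a total weight of $93664$, and $b_n$ forms a class by itself. Replacing $y$ by $-y$ if necessary, we assume $y_n=1$. We write $\rho:=(r_1,\dots,r_5)$. By the formulas for $M_{\mathcal P}$, a symmetric function (2.1) is a polynomial of degree at most two in $r_1,\dots,r_{k-1}$. As the last coordinate of $2r-m$ is $1$, condition $(\mathrm B_h)$ for $h\le5$ says that the points $(r_1,\dots,r_{k-1})$ coming from $\mathcal S_h$ affinely span $\mathbb R^{k-1}$.

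**Example 5.2.** *Let $b$ consist of $32$ copies of each of $a_1,\dots,a_5$, followed by $81038$. Its entries have greatest common divisor one, its gap is two, and (1.1) defines a facet of $\mathrm{CUT}_{161}$. Thus Conjecture 1.4 of [7] is false.*

Indeed, $b^{\mathrm T}y=2(a^{\mathrm T}\rho-6313)$. By the table, $\gamma=2$ and the roots are given by $\rho\in T_{6314}\cup T_{6312}$. Lemmas 5.1(i) and 3.1 give $(\mathrm A)$, and Lemma 5.1(ii) gives $(\mathrm B_h)$. The points of $T_{6314}$ with $z=e_h+e_l$ give $(\mathrm C_h)$. So Theorem 3.5 applies. □

**Example 5.3.** *Let $b$ consist of $32$ copies of each of $a_1,\dots,a_5$, followed by $2,2,81037$. Then $(\mathrm A)$ and $(\mathrm D)$ hold, but (1.1) does not define a facet of $\mathrm{CUT}_{163}$. Thus the sufficiency part of Theorem 4.4 of [7] is false.*

Let $V_6=\{i,j\}$ be the class of the value $2$, and put $t:=r_6$. Then
$$b^{\mathrm T}y=2(a^{\mathrm T}\rho+2t)-12631.$$
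So $\gamma=1$ and, since $T_{6313}$ is empty, the roots are given by
$$t=0,\ \rho\in T_{6315}\cup T_{6316};\qquad t=1,\ \rho\in T_{6314};\qquad t=2,\ \rho\in T_{6311}\cup T_{6312}.$$

*The inequality is not a facet.* All roots with $t=1$ satisfy $b^{\mathrm T}y=y_n$. Hence $W$ contains
$$(y_i-y_j)\Big(\sum_{p\ne i,j}b_py_p-y_n\Big),$$
which is not symmetric and so is not a multiple of $f_0$.

*Condition $(\mathrm A)$ holds.* Let the polynomial $g(\rho,t)$ represent a symmetric member of $W$. By Lemma 5.1(i) at $t=0$, after subtracting a multiple of $f_0$ we have $g=t\,\ell(\rho,t)$ with $\ell$ affine. The function $\ell(\cdot,2)$ vanishes on $H_{6312}$ and at the point of $T_{6311}$, so it is zero. Thus $\ell$ is a multiple of $t-2$. Since some root has $t=1$, we get $\ell=0$. Now apply Lemma 3.1.

*Condition $(\mathrm D)$ holds.* Let $f\in W$ have all its non-zero coefficients $v_{pq}$ in a single block. It suffices to show that $f=0$.

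For $h\le5$, condition $(\mathrm B_h)$ follows from Lemma 5.1(ii) at $t=0$, together with one root having $t=1$ and $z_h\ge1$. The roots with $t=1$ and $z=e_h+e_l$ give $(\mathrm C_h)$. By Lemmas 3.2 and 3.4, $f$ is invariant under the permutations within $V_1,\dots,V_5$.

For the pair $V_6=\{i,j\}$, the sum in (3.3) involves at most one class. It therefore equals $\lambda\sum_{p\in V_l}y_p$ for some $\lambda$ and some $l\ne6$, and it vanishes at all roots with $t=1$. But $y_n\ne0$, and no coordinate $\rho_l$ is constant on $T_{6314}$. Hence $\lambda=0$, and $f$ is symmetric. By $(\mathrm A)$ it is a multiple of $f_0$. Since $f_0$ involves every block, $f=0$. □
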